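# Generalized β-Gaussian Ensemble: the minimal recurrence of the partition function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partition function $Z_n(\mu)$ of the β-ensemble with weight $|x|^{2\mu}e^{-x^2}$ as a function of $\mu$. For all $n\ge2$ and $\beta>0$ we find the least order of a linear recurrence in $\mu\mapsto\mu+1$, with rational coefficients, that it satisfies. This order is $\lfloor n/2\rfloor+1$ when $\beta$ is irrational. When $\beta/2$ is a fraction with denominator $d$, it is at most $\lfloor d/2\rfloor+1$, however large $n$ is. It equals one, and $Z_n$ is then a polynomial times a product of gamma functions, exactly when $\beta$ is an even integer or when $\beta$ and $n$ are both odd integers. We also find the orders of the irreducible factors of the recurrence, and all the integrals with a fixed signature that satisfy a recurrence of order one.

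## 1 Introduction

The eigenvalues of the β-Gaussian ensemble have a density proportional to $e^{-|x|^2}|\Delta(x)|^\beta$ on $\mathbb R^n$, where $\Delta(x)=\prod_{i<j}(x_i-x_j)$. Its normalizing constant is Mehta's integral, which has the same form for every $\beta>0$:
$$\int_{\mathbb R^n}e^{-|x|^2}|\Delta(x)|^\beta dx=\pi^{n/2}\,2^{-\beta n(n-1)/4}\prod_{j=1}^n\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)}.\tag{1.1}$$
The generalized ensemble carries in addition a charge $\mu>-\frac12$ at the origin:
$$\mathbb P_{n,\mu}(dx)=\frac1{Z_n(\mu)}\,e^{-|x|^2}\prod_{i=1}^n|x_i|^{2\mu}\,|\Delta(x)|^\beta dx .$$
Thus $Z_n(\mu)/Z_n(0)$ is the moment $\mathbb E|\det|^{2\mu}$ of the β-Gaussian ensemble.

Bouali [4] found the equilibrium measure of this ensemble and its energy when $\mu/n$ converges. He obtains the energy for $\beta=2$ from the product formula
$$Z_n(\mu)=n!\prod_{j=0}^{n-1}\lfloor j/2\rfloor!\;\Gamma\big(\mu+\tfrac12+\lceil j/2\rceil\big),\tag{1.2}$$
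and reaches the other values of $\beta$ by a scaling of the limit problem. We ask what replaces (1.2) at finite $n$. Formula (1.2) implies that $Z_n$ satisfies a recurrence of order one in $\mu$. *What is the shortest recurrence for general $\beta$?*

Exact evaluations are known for the classical values of $\beta$. The case $\beta=2$ is in Mehta and Normand [9], and $\beta=4$ leads to a determinant evaluated by Mehta and Wang [10]. For $\beta=1$, Delannay and Le Caër [5] obtained a product of gamma functions when $n$ is odd, with an extra hypergeometric factor when $n$ is even; see also Bornemann and La Croix [3]. For general $\beta$, Forrester and Ito [8] gave a difference system of size $n+1$ for the Jacobi weight with one extra charge, of which our weight is a limit.

We show that the answer depends on the arithmetic of $\beta$. Let $d$ be the denominator of $\beta/2$ in lowest terms, with $d=\infty$ if $\beta$ is irrational. For $n\geq2$ the least order is
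$$\rho(n,\beta)=\begin{cases}\lfloor\min(n,d)/2\rfloor+1&\text{if $n$ is even},\\ \lceil\min(n,d)/2\rceil&\text{if $n$ is odd}.\end{cases}\tag{1.3}$$
For example, at $\beta=\frac23,\frac43,\frac83$ the $n$-fold integral $Z_n$ satisfies a three-term recurrence for every $n$. The parity effect known for $\beta=1$ occurs for all odd $\beta$, and it cannot be removed. We determine the order of the recurrence and of its factors, but we do not give explicit formulas for its coefficients.

The method compares the behaviour of the integrals in a right and in a left half-plane, as in Birkhoff's theory of the connection matrix [2]. We compute this matrix by moving contours and counting phases, in the manner of Dotsenko and Fateev [6]. A related matrix occurs for Jordan algebras in the functional equation of Satake and Faraut [14]. The cancellation of such phases at a root of unity was used by Forrester [7] to extend the Dixon–Anderson integral to $\beta=2/d$.

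Section 2 recalls some facts on difference equations. Section 3 recalls the Gaussian binomial coefficients and defines the connection matrix. In section 4 we state the main result, theorem 4.1, with two theorems on closed forms, and we reduce the problem to linear algebra. Sections 5 and 6 contain the proofs of the theorems.

## 2 Difference equations

Put $\tau F(\mu)=F(\mu+1)$. An *operator of order $m$* is a sum $L=\sum_{j=0}^mp_j(\mu)\tau^j$ with $p_j\in\mathbb C(\mu)$ and $p_m\neq0$. Operators form a ring with a right Euclidean division. An operator of positive order is *irreducible* if it is not a product of two operators of positive order.

The *order* of a nonzero meromorphic function $F$ is the least order of an operator $L\ne0$ with $LF=0$. So $F$ has order one if and only if $F(\mu+1)/F(\mu)$ is rational. This is the case for every product of a rational function, an exponential $a^\mu$ and factors $\Gamma(m\mu+\alpha)^{\pm1}$ with $m\in\mathbb Z$.

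A function has *polynomial growth* on a set if it is $O(|\mu|^C)$ as $\mu\to\infty$ in that set, for some $C$. By Stirling's formula, $\Gamma(\mu+a)/\Gamma(\mu+b)\sim\mu^{a-b}$ uniformly in $\operatorname{Re}\mu\ge0$.

**Proposition 2.1.**

(i) *(Phragmén–Lindelöf.) Let $F$ be holomorphic and $O(e^{|\mu|^{3/2}})$ on a closed quadrant. If $F$ has polynomial growth on the two edges, then it has polynomial growth on the quadrant.*

(ii) *(Carlson.) Let $F$ be holomorphic with polynomial growth on a half-plane $\operatorname{Re}\mu\ge M$ or $\operatorname{Re}\mu\le M$. If $F$ vanishes at all the points of $\mu_0+\mathbb Z$ in this half-plane, then $F=0$.*

(iii) *(Casorati.) If $F_0,\dots,F_{m-1}$ are meromorphic on $\mathbb C$ and $\det\big(F_a(\mu+j)\big)_{0\le a,j<m}=0$ identically, then they are linearly dependent over the field of meromorphic functions of period $1$.*

For (i) and (ii) see [15, Chapter V], and for (iii) see [11, Chapter XII].

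## 3 Gaussian binomial coefficients: some basic results

From now on $n\ge2$ and $\beta>0$. We put
$$\theta=\beta/2,\qquad q=e^{\mathrm i\pi\beta},\qquad [a]=1+q+\dots+q^{a-1}.$$
The multiplicative order of $q$ is $d$. When $d=\infty$, congruence modulo $d$ means equality.

The Gaussian binomial coefficient $\binom ai_q=\binom a{a-i}_q$ is the sum of $q^{\rm inv}$ over the words with $i$ letters $\mathsf x$ and $a-i$ letters $\mathsf y$. Here ${\rm inv}$ is the number of pairs in which a $\mathsf y$ precedes an $\mathsf x$. For $i\le a<d$ it equals $[a][a-1]\cdots[a-i+1]/([1]\cdots[i])$. For finite $d$ we have the $q$-Lucas theorem [12]:
$$\binom{a_1d+a_0}{i_1d+i_0}_q=\binom{a_1}{i_1}\binom{a_0}{i_0}_q\qquad(0\le a_0,i_0<d).\tag{3.1}$$

Let $\mathcal S$ be the space of complex sequences $c=(c_0,\dots,c_n)$ with $c_l=c_{n-l}$. For $w\in\mathbb C$ define
$$(A(w)c)_l=\sum_{i=0}^l\sum_{j=0}^{n-l}\binom li_q\binom{n-l}j_q\,q^{ij}\,w^{i+j}\,c_{l-i+j}.\tag{3.2}$$
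Exchanging $i$ and $j$ shows that $A(w)$ maps $\mathcal S$ to itself. On $\mathcal S$ we have $A(w)=1+wB+\dots+w^nT$, where
$$(Bc)_l=[l]\,c_{l-1}+[n-l]\,c_{l+1},\qquad (Tc)_l=q^{l(n-l)}c_l .$$

A subspace $U\subset\mathcal S$ is called *stable* if $A(w)U\subset U$ for all $w$. It is then invariant under $B$ and $T^{\pm1}$. The polynomial
$$\chi_U(w)=\det\big(A(w)|_U\big)$$
has constant term $1$. Its degree is exactly $n\dim U$, because $T$ is invertible.

Let $n_0$ be the remainder of $n$ modulo $d$, so that $n_0=n$ if $n<d$. Put
$$V=\{c\in\mathcal S:\ c_l\text{ depends only on }l\bmod d\},\qquad V_0=\{c\in V:\ c_0=\dots=c_{n_0}=0\}.$$

**Proposition 3.1.** *The spaces $V$ and $V_0$ are stable. We have $\dim V=\rho(n,\beta)$ and $\dim V/V_0=\lfloor n_0/2\rfloor+1$. The dimension of $V_0$ is $0$ if $n<d$, and $\lfloor (d-n_0)/2\rfloor$ if $n\ge d$.*

**Proof.** If $n<d$, then $V=\mathcal S$ and $V_0=0$. Let $n\ge d$ and $c\in V$. Denote by $a$ and $b$ the remainders of $l$ and $n-l$. By (3.1),
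$$(A(w)c)_l=(1+w^d)^{(n-a-b)/d}\sum_{i=0}^a\sum_{j=0}^b\binom ai_q\binom bj_q\,q^{ij}w^{i+j}c_{l-i+j}.\tag{3.3}$$
This depends only on $l\bmod d$, so $V$ is stable. If $l\le n_0$, then $a=l$ and $b=n_0-l$, and only $c_0,\dots,c_{n_0}$ occur in (3.3). So $V_0$ is stable.

The map $l\mapsto n-l$ reverses each of the two blocks of residues $\{0,\dots,n_0\}$ and $\{n_0+1,\dots,d-1\}$. Counting its orbits gives the dimensions. ∎

## 4 Partition function of the generalized β-Gaussian ensemble

### 4.1 Integrals with a fixed signature

Let $\Omega_k$ be the set of points of $\mathbb R^n$ with $k$ positive and $n-k$ negative coordinates. For a symmetric polynomial $f$ and $\operatorname{Re}\mu>-\frac12$, put
$$I_k(\mu;f)=\frac1{n!}\int_{\Omega_k}f(x)\,e^{-|x|^2}\prod_{i=1}^n|x_i|^{2\mu}\,|\Delta(x)|^\beta dx,\qquad I_k(\mu)=I_k(\mu;1).$$
We have $I_k(\mu)=I_{n-k}(\mu)$ and $I_k(\mu+j)=I_k(\mu;\prod_i x_i^{2j})$.

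For $c\in\mathcal S$ we write $I_c=\sum_kc_kI_k$. Then $Z_n=n!\,I_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. We shall see that these functions extend meromorphically to $\mathbb C$.

Our main result is the following.

**Theorem 4.1.** *Let $n\ge2$, $\beta>0$, and let $\rho=\rho(n,\beta)$ be given by (1.3).*

1. *The partition function $Z_n$ has order $\rho$.*
2. *The expectation under $\mathbb P_{n,\mu}$ of any symmetric polynomial is a linear combination over $\mathbb C(\mu)$ of the ratios $Z_n(\mu+j)/Z_n(\mu)$, $0\le j<\rho$.*
3. *Let $L$ be an operator of order $\rho$ with $LZ_n=0$. If $n<d$, or if $d$ divides $n+1$, then $L$ is irreducible. Otherwise $L=L'L''$, where $L'$ and $L''$ are irreducible of orders $\lfloor n_0/2\rfloor+1$ and $\lfloor(d-n_0)/2\rfloor$.*

The two factors are both of order one exactly when $n\geq d$ and $(d,n_0)$ is $(2,0)$, $(3,0)$, $(3,1)$ or $(4,1)$. The recurrence can then be solved by a single summation. The first of these cases contains the orthogonal ensemble of even size.

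**Theorem 4.2.** *Let $n\ge2$. The function $Z_n$ has order one if and only if $\beta$ is an even integer, or $\beta$ and $n$ are both odd integers. If $\beta$ is even, then*
$$Z_n(\mu)=P(\mu)\prod_{j=0}^{n-1}\Gamma\big(\mu+\tfrac12+\lceil j\beta/4\rceil\big),\tag{4.1}$$
*where $P$ is a polynomial of degree $\lfloor n/2\rfloor\lfloor\beta/4\rfloor$. If $\beta$ is odd and $n=2r+1$, then*
$$Z_n(\mu)=P(\mu)\,4^{-r\mu}\,\Gamma\big(\mu+\tfrac12\big)\prod_{j=1}^r\Gamma\big(2\mu+1+(2j-1)\tfrac\beta2\big),\tag{4.2}$$
*where $P$ is a polynomial of degree $r(\beta-1)/2$.*

By theorem 4.1, in these cases all the moments of the mean density of eigenvalues are rational functions of $\mu$. Formula (4.1) is elementary and is included for completeness.

For $k+l=n$ put
$$C_k=\frac{2^{-n+\theta(n-(k-l)^2)}}{\Gamma(\theta)^n}\prod_{j=1}^k\Gamma(j\theta)\prod_{j=1}^l\Gamma(j\theta).$$

**Theorem 4.3.** *Let $0\le k\le l$ and $k+l=n\ge2$. The function $I_k$ has order one if and only if $2\le d<\infty$ and $(k,l)$ is one of*
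$$(d-1,\,d-1),\qquad(d-2,\,d-1),\qquad(d-1,\,2d-1).$$
*For $\beta=2/d$, $d\ge3$ and $n=2d-3$,*
$$I_{d-2}(\mu)=C_{d-2}\prod_{\substack{0\le j\le 2d-3\\ j\neq d-1}}\Gamma\Big(\mu+\frac12+\frac j{2d}\Big).\tag{4.3}$$

For $\beta=2/d$, the first and third signatures can be evaluated from the Gaussian limit of Forrester's integral [7, Theorem 1]. For this reason we write out only the second.

### 4.2 The connection formula

Put $g(\mu)=\Gamma(\mu+\frac12)^n$.

**Lemma 4.4.**

1. *The function $I_k(\mu;f)/g(\mu)$ has polynomial growth on $\operatorname{Re}\mu\ge0$.*
2. *As $\mu\to+\infty$, we have $I_k(\mu)\sim C_k\,\mu^{\theta k(n-k)}g(\mu)$. In particular, if $c\in\mathcal S$ is not zero, then $I_c(\mu)\ne0$ for all large real $\mu$.*

**Proof.** (1) We may take $f$ homogeneous. In polar coordinates the radial integral is $\frac12\Gamma(n\mu+a)$ for some $a>0$. On the unit sphere $\prod x_i^2\le n^{-n}$. Hence
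$$|I_k(\mu;f)|\le C\,|n^{-n\mu}\Gamma(n\mu+a)|,$$
and Gauss's multiplication formula gives the claim.

(2) Let $x_1,\dots,x_k,y_1,\dots,y_l$ be independent, with density $2t^{2\mu}e^{-t^2}/\Gamma(\mu+\frac12)$ on $t>0$. Then
$$\frac{I_k(\mu)}{g(\mu)}=\frac{2^{-n}}{k!\,l!}\,\mathbb E\Big[|\Delta(x)|^\beta|\Delta(y)|^\beta\prod_{a,b}(x_a+y_b)^\beta\Big].$$
In the variable $u=t-\sqrt\mu$, the density divided by its maximum is at most $e^{-u^2}$ and tends to $e^{-2u^2}$. By dominated convergence, the expectation is equivalent to $(4\mu)^{\theta kl}$ times two Mehta integrals with variance $\frac14$. Formula (1.1) gives the constant $C_k$. The last claim follows because the exponents $\theta k(n-k)$, $0\le k\le n/2$, are distinct. ∎

We now move the variables off the real axis. For $\eta>0$, $x=(x_1,\dots,x_k)$ and $y=(y_1,\dots,y_{n-k})$, define
$$J_k(\mu;f)=\frac1{k!\,(n-k)!}\int_{(\mathbb R+\mathrm i\eta)^n}f(x,-y)\prod_ax_a^{2\mu}e^{-x_a^2}\prod_by_b^{2\mu}e^{-y_b^2}\;|\Delta(x)|^\beta|\Delta(y)|^\beta\prod_{a,b}(x_a+y_b)^\beta\,dx\,dy,$$
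with principal branches. Put $J_c=\sum_k c_kJ_k$.

These are entire functions of $\mu$. They do not depend on $\eta$. Indeed, if $\mathrm i\eta$ is replaced by a point $\zeta$ of the upper half-plane, the integral is holomorphic in $\zeta$ and invariant under real translations of $\zeta$.

**Proposition 4.5.** *Let $c\in\mathcal S$ and $w=e^{2\pi\mathrm i\mu}$.*

1. *For $\operatorname{Re}\mu>-\frac12$ we have $J_c(\mu;f)=I_{A(w)c}(\mu;f)$.*
2. *The function $e^{-\mathrm i\pi n\mu}g(-\mu)J_c(\mu;f)$ has polynomial growth on $\operatorname{Re}\mu\le0$.*

In particular $I_c=J_{A(w)^{-1}c}$ extends meromorphically to $\mathbb C$, with poles only where $A(w)$ is not invertible.

**Proof.**

**Step (1).** By analytic continuation we may assume $\operatorname{Re}\mu>0$. Let $\eta\to0$ and apply dominated convergence. Each negative variable contributes a phase $w$, and each negative sum $x_a+y_b$ contributes a phase $q$.

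Arrange the $n$ numbers $x_a$, $-y_b$ in decreasing order, and record their origins as a word in $\mathsf x$ and $\mathsf y$. Each word arises from $k!(n-k)!$ orderings. A sum $x_a+y_b$ is negative exactly when the corresponding $\mathsf y$ precedes the corresponding $\mathsf x$.

Suppose that $l$ of the $n$ numbers are positive. Let $i$ be the number of letters $\mathsf y$ among the first $l$ letters, and $j$ the number of letters $\mathsf x$ among the last $n-l$. Then $k=l-i+j$, and the phase is $w^{i+j}q^{\rm inv}$. The inversions are those inside each of the two parts of the word, together with $ij$ between the parts. Without the phase, the integral over the ordered numbers is $I_l(\mu;f)$. Summing over the words gives the coefficients (3.2), which proves (1).

**Step (2).** Denote by $F$ the function in (2). With $\eta=1$ we have $|x^{2\mu}|\le e^{2\pi|\mu|}|x|^{2|\mu|}$. Hence $F=O(e^{C|\mu|\log|\mu|})$ on $\operatorname{Re}\mu\le0$.

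On the imaginary axis $\mu=\mathrm it$, the entries of $e^{-\mathrm i\pi n\mu}A(w)$ are $O(e^{\pi n|t|})$, while $g(\mu)g(-\mu)=(\pi/\cosh\pi t)^n$. By step (1) and lemma 4.4, $F$ has polynomial growth there.

For $\mu=-t$ with $t\ge1$, choose $\eta=\sqrt t$. At $x=u+\mathrm i\sqrt t$ we have $|x^{2\mu}e^{-x^2}|\le(e/t)^te^{-u^2}$. Thus $|J_c(-t;f)|\le Ct^C(e/t)^{nt}$. By Stirling's formula, $F$ has polynomial growth on the negative axis.

We conclude by applying proposition 2.1 (i) in the two left quadrants. ∎

### 4.3 Recurrences and stable subspaces

For an operator $L$, put $\ker L=\{c\in\mathcal S:\ LI_c=0\}$.

**Proposition 4.6.** *Let $U$ be a stable subspace with basis $c^1,\dots,c^m$. Write*
$$\chi_U(w)=\prod_{r=1}^{nm}\big(1-e^{2\pi\mathrm i\alpha_r}w\big),\qquad \tfrac12\le\operatorname{Re}\alpha_r<\tfrac32 .$$
*For all symmetric polynomials $f_1,\dots,f_m$ there is a polynomial $P$ such that*
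$$\det\big(I_{c^a}(\mu;f_b)\big)_{a,b=1}^m=P(\mu)\prod_{r=1}^{nm}\Gamma(\mu+\alpha_r).$$

**Proposition 4.7.**

1. *If $L\ne0$, then $\ker L$ is stable, and its dimension is at most the order of $L$.*
2. *Let $U$ be stable of dimension $m\geq1$, and let $f$ be a symmetric polynomial. There are $r_j\in\mathbb C(\mu)$ such that*
$$I_c(\mu;f)=\sum_{j=0}^{m-1}r_j(\mu)I_c(\mu+j)\qquad\text{for all }c\in U.$$
*In particular $U=\ker L_U$ for an operator $L_U$ of order $m$.*
3. *For $c\ne0$, the order of $I_c$ is the dimension of the smallest stable subspace containing $c$.*

**Proof of proposition 4.6.** Let $D$ be the determinant, and let $E$ be the same determinant with $J$ in place of $I$. Then $E$ is entire, and $E=\chi_U(e^{2\pi\mathrm i\mu})D$ by proposition 4.5. Put $P=D/\prod_r\Gamma(\mu+\alpha_r)$.

The function $P$ is holomorphic for $\operatorname{Re}\mu>-\frac12$. At a point $\mu_0$ with $\operatorname{Re}\mu_0\le-\frac12$, the order of the pole of $D$ is at most the number of $r$ with $\mu_0+\alpha_r\in\mathbb Z$. These integers are less than $1$, so each of them is a pole of $\Gamma$. Hence $P$ is entire.

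By lemma 4.4, $P$ has polynomial growth on $\operatorname{Re}\mu\ge0$. The reflection formula gives
$$P(\mu)=E(\mu)\prod_{r=1}^{nm}\frac{\Gamma(1-\mu-\alpha_r)}{-2\pi\mathrm i\,e^{\mathrm i\pi(\mu+\alpha_r)}} .$$
By proposition 4.5 (2), $P$ also has polynomial growth on $\operatorname{Re}\mu\le0$. By Liouville's theorem it is a polynomial. ∎

**Proof of proposition 4.7.**

**Step (1).** We may assume that $L$ has polynomial coefficients. Let $m$ be its order. The values of a solution at large integers are determined by $m$ consecutive ones. By lemma 4.4 (2), the values of $I_c$ at large integers determine $c$. So $\dim\ker L\le m$.

Let $c\in\ker L$. Choose $w_0=e^{2\pi\mathrm i\mu_0}$ such that $A(w_0)$ is invertible, and put $c'=A(w_0)^{-1}c$. On $\mu_0+\mathbb Z$ we have $J_{c'}=I_c$, so $LJ_{c'}$ vanishes there. By proposition 4.5 (2), Carlson's theorem applies to $e^{-\mathrm i\pi n\mu}g(-\mu)LJ_{c'}$ on a left half-plane. Hence $LJ_{c'}=0$ identically.

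Now let $w_1=e^{2\pi\mathrm i\mu_1}$ be any nonzero number, with $\operatorname{Re}\mu_1>0$. On $\mu_1+\mathbb N$ we have $I_{A(w_1)c'}=J_{c'}$, so $LI_{A(w_1)c'}$ vanishes there. By lemma 4.4 (1) and Carlson's theorem on a right half-plane, $A(w_1)c'\in\ker L$. Letting $w_1\to0$ gives $c'\in\ker L$.

Thus $A(w_0)^{-1}$, and therefore $A(w_0)$, preserves $\ker L$. This holds for all but finitely many $w_0$, hence for all $w_0$.

**Step (2).** Let $c^1,\dots,c^m$ be a basis of $U$. The determinant of the matrix $\big(I_{c^a}(\mu+j)\big)$, $1\le a\le m$, $0\le j<m$, is not identically zero. Otherwise proposition 2.1 (iii) would give a relation $\sum_a\pi_aI_{c^a}=0$ with periodic coefficients. Choose a real $\mu_0>0$ where the $\pi_a$ are finite and not all zero. For $c=\sum_a\pi_a(\mu_0)c^a\neq0$, the function $I_c$ would vanish on $\mu_0+\mathbb N$, contrary to lemma 4.4 (2).

We can therefore solve the $m$ equations $I_{c^a}(\mu;f)=\sum_jr_j(\mu)I_{c^a}(\mu+j)$ by Cramer's rule. Each $r_j$ is a quotient of two determinants as in proposition 4.6, with the same gamma factors. So it is rational.

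The choice $f=\prod x_i^{2m}$ gives an operator $L_U$ of order $m$ with $U\subset\ker L_U$. Equality follows from (1). Finally, (3) follows from (1) and (2). ∎

## 5 Proof of theorem 4.1

If $d=1$, then $V=\mathbb C\mathbf 1$, and the theorem follows from propositions 3.1 and 4.7. Assume $2\le d\le\infty$. Let $h$ be the multiplicative order of $q^2$, so that $h=d/2$ if $d$ is even and $h=d$ otherwise.

For a residue $a$ modulo $d$, let $e_a\in V$ be the sum of the indicators of $\{l\equiv a\}$ and $\{l\equiv n-a\}$. These vectors span $V$, and $e_a=e_{n-a}$.

**Step (1): splitting of $B$.** For every integer $j$,
$$(T^jBT^{-j}c)_l=q^{j(n+1-2l)}\,[l]\,c_{l-1}+q^{j(n+1-2(n-l))}\,[n-l]\,c_{n-l-1}.$$
By Lagrange interpolation, some linear combination $B_a$ of these operators keeps only the terms whose multiplier is $q^{j(n+1-2a)}$ for all $j$. The operator $B_a$ preserves every stable subspace. Since $[l]$ depends only on $l \bmod d$ and vanishes for $l\equiv0$, we get, for $c\in V$,
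$$B_ac=\sum_{\substack{1\le a'\le\min(n,\,d-1)\\ a'\equiv a\ ({\rm mod}\ h)}}[a']\,c_{a'-1}\,e_{a'}.\tag{5.1}$$

**Step (2): $V/V_0$ and $V_0$ have no proper nonzero stable subspace.** Each of these spaces, when it is not zero, is the space of symmetric sequences on one of the two blocks of residues in the proof of proposition 3.1.

Renumber this block as $0,\dots,N$, and shift the indices of $B_a$ and $e_a$ accordingly. We have $N<2h$, and we may assume $N\ge1$. Now $e_a=e_{N-a}$, and (5.1) becomes
$$B_ac=\sum_{\substack{1\le a'\le N\\ a'\equiv a\ ({\rm mod}\ h)}}\gamma_{a'}\,c_{a'-1}\,e_{a'},\qquad\gamma_{a'}\ne0 .$$
This sum has at most two terms. Put $b=\min(h,N)$. Then $b>N/2$, and $B_b$ has a single term.

Let $U\neq0$ be a stable subspace. We claim that $c_{b-1}\ne0$ for some $c\in U$. If not, let $a$ be the least index such that all elements of $U$ vanish on $\{a,\dots,b-1\}$. We have $a\ge1$, because $b>N/2$ and $U\ne0$. Choose $c\in U$ with $c_{a-1}\ne0$.

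Since $(B_ac)_a=0$, the sum for $B_ac$ must have a second term that is not zero at $a$. Its index is $a'=a+h=N-a$. Then $b=h$ and $a+1\le2a=N-h\le b-1$. So $c_{a'-1}=c_{a+1}=0$, and the second term vanishes. This contradiction proves the claim. Applying $B_b$, we obtain $e_b\in U$.

For $0\le a<N$, the vector $B_{a+1}e_a$ is a nonzero multiple of $e_{a+1}$, plus possibly a multiple of $e_{a-1}$. The second term occurs only if $a\ge1$ and $|N-2a|=h$. It does not occur for $a=0$, nor for $a=b<N$. An induction starting from $a=b$ gives $e_N=e_0\in U$. A second induction starting from $a=0$ gives $e_a\in U$ for all $a$.

**Step (3): the smallest stable subspace $U$ containing $\mathbf 1$ is $V$.** We have $U\subset V$ by proposition 3.1. If $n<d$, then $V_0=0$, and step (2) gives $U=V$. Let $n\ge d$, and note that
$$\sum_{a\bmod d}e_a=2\cdot\mathbf 1\in U.\tag{5.2}$$

*First case: $d$ is odd.* By (5.1), $B_a\mathbf 1=[a]e_a$. So $e_a\in U$ for $a\not\equiv0$, and then $e_0\in U$ by (5.2).

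*Second case: $d=2h$.* Here $q^h=-1$. Formula (5.1), applied to $a$ and to $n-a$, shows that $U$ contains
$$(1-q^a)e_a+(1+q^a)e_{a+h}\qquad\text{and}\qquad(1-q^{n-a})e_a+(1+q^{n-a})e_{a+h}.$$
The determinant of the coefficients is $2(q^{n-a}-q^a)$. So $e_a\in U$ unless $2a\equiv n\pmod d$.

The exceptional residues, if there are any, form one pair $a$, $a+h$. By (5.2), $e_a+e_{a+h}\in U$. Together with the first vector above, this gives $e_a,e_{a+h}\in U$.

**Step (4): conclusion.** Since $Z_n=n!\,I_{\mathbf 1}$ and $\dim V=\rho$, assertions (1) and (2) follow from step (3) and proposition 4.7. The same results show that the operator $L$ of assertion (3) has $\ker L=V$.

Suppose $L=L_1L_2$, with $L_2$ of order $m$. For $c\in V$, the values of $L_2I_c$ at large integers satisfy the recurrence $L_1$. They therefore range over a space of dimension at most $\rho-m$. If they vanish, then $L_2I_c=0$ by Carlson's theorem. So the stable subspace $\ker L_2\subset V$ has dimension at least $m$, and hence exactly $m$.

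A factorization of $L$ into $s$ factors of positive order thus gives a strictly increasing chain of length $s$ of stable subspaces, from $0$ to $V$. By step (2) and the Jordan–Hölder theorem, $s\le1$ if $V_0=0$, and $s\le2$ otherwise. By proposition 3.1, $V_0=0$ exactly when $n<d$ or $d$ divides $n+1$.

If $V_0\ne0$, divide $L$ on the right by $L''=L_{V_0}$. The remainder has order less than $\dim V_0$ and its kernel contains $V_0$, so it is zero. Hence $L=L'L''$. Both factors are irreducible since $s\le2$, and their orders are given by proposition 3.1. ∎

## 6 Proof of theorems 4.2 and 4.3

We need a bound on the poles. It comes from the Bernstein identity for Dunkl operators (see Rösler [13]), whose short proof we recall.

**Lemma 6.1.** *The function $I_k(\mu)\big/\prod_{j=0}^{n-1}\Gamma(2\mu+1+j\theta)$ is entire.*

**Proof.** Let $\sigma_{ij}$ exchange $x_i$ and $x_j$. The Dunkl operators
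$$D_i=\partial_i+\theta\sum_{j\ne i}\frac{1-\sigma_{ij}}{x_i-x_j}$$
commute, and they are skew-symmetric for the measure $|\Delta(x)|^\beta dx$.

For $\operatorname{Re}\mu$ large, let $u_\mu$ be $\prod|x_j|^{2\mu}$ on $\Omega_k$ and $0$ elsewhere. Put $v_i=u_\mu\,x_{i+1}\cdots x_n$. Since $u_\mu$ is symmetric,
$$D_iv_{i-1}=\big(2\mu+1+(i-1)\theta\big)v_i .$$
Moreover $v_0=\pm u_{\mu+1/2}$ and $v_n=u_\mu$. Integrating by parts, we get
$$\prod_{j=0}^{n-1}(2\mu+1+j\theta)\,I_k(\mu;f)=I_k\big(\mu+\tfrac12;\tilde f\big)$$
for another symmetric polynomial $\tilde f$. Iterating this identity proves the lemma. ∎

**Proof of theorem 4.2.** By (1.3), $\rho=1$ if and only if $d=1$, or $d=2$ and $n$ is odd. This is the first assertion.

**First case: $\beta$ is even.** Expand $\Delta^\beta$ in monomials; a similar argument is used by Binegar [1]. Only the monomials with even exponents contribute. If these exponents are $2\kappa_0\le\dots\le2\kappa_{n-1}$, the contribution is a multiple of $\prod_j\Gamma(\mu+\frac12+\kappa_j)$.

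Any $j+1$ of the variables have total degree at least $\beta j(j+1)/2$, so $\kappa_j\ge\lceil j\beta/4\rceil$. This gives (4.1). By lemma 4.4 (2),
$$\deg P=\theta\lfloor n^2/4\rfloor-\sum_{j=0}^{n-1}\lceil j\theta/2\rceil=\lfloor n/2\rfloor\lfloor\theta/2\rfloor .$$

**Second case: $\beta$ is odd and $n=2r+1$.** Here $V=\mathbb C\mathbf 1$, and (3.3) with $l=0$ gives $\chi_V(w)=(1+w)(1+w^2)^r$. By proposition 4.6, $Z_n$ is a polynomial times
$$\Gamma\big(\mu+\tfrac12\big)\,\Gamma\big(\mu+\tfrac34\big)^r\,\Gamma\big(\mu+\tfrac54\big)^r .$$
By the duplication formula, the function $P$ defined by (4.2) is rational, with poles only where $2\mu\in\frac12+\mathbb Z$.

At such points the gamma factors of lemma 6.1 with even $j$ are regular, and those with odd $j$ are the factors of the product in (4.2). So $P$ has no pole. By lemma 4.4 (2),
$$\deg P=\theta r(r+1)-\sum_{j=1}^r\Big((2j-1)\theta+\frac12\Big)=\frac{r(\beta-1)}2 .\qquad∎$$

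**Proof of theorem 4.3.** Let $c\in\mathcal S$ be the indicator of $\{k,l\}$. By proposition 4.7, $I_k$ has order one if and only if the line $\mathbb Cc$ is stable.

**Step (1): the signatures.** Suppose that the line is stable. In (3.2), take the coefficient of $w^j$ at the index $k-j$, and the coefficient of $w^i$ at the index $k+i$. We obtain
$$\binom{l+j}j_q=0\quad(1\le j\le k),\qquad\binom{k+i}i_q=0\quad\Big(1\le i\le\frac{l-k}2\Big).$$
Now $\binom{a+1}1_q=[a+1]$ vanishes only if $2\le d<\infty$ and $a\equiv-1\pmod d$. By (3.1), $\binom{a+d}d_q$ never vanishes.

Since $n\ge2$, the second set of conditions excludes $k=0$. The first set then gives $2\le d<\infty$, $l\equiv-1$ and $k<d$. If $l\le k+1$, then $l=d-1$, and $k$ is $d-1$ or $d-2$. If $l\ge k+2$, the second set gives $k=d-1$ and $l-k<2d$, so $l=2d-1$.

Conversely, for each of the three signatures $\mathbb Cc=V_0$, which is stable.

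**Step (2): formula (4.3).** Let $(k,l)=(d-2,d-1)$. From the product formula for the Gaussian binomial coefficients,
$$\binom{d-1}i_q=(-1)^iq^{-i(i+1)/2},\qquad\binom{d-2}j_q=(-1)^j\,[j+1]\,q^{-j(j+3)/2}.$$
In $(A(w)c)_{d-1}$ only the terms with $i=j$ or $i=j+1$ remain. Hence
$$\chi_{V_0}(w)=\Big(1-\frac wq\Big)\sum_{j=0}^{d-2}[j+1]\Big(\frac wq\Big)^{2j}=\frac{1-w^{2d}}{(1+w/q)(1-w^2/q)} .$$
For $q=e^{2\pi\mathrm i/d}$, the numbers $\alpha_r$ of proposition 4.6 are therefore $\frac12+\frac j{2d}$, with $0\le j\le2d-3$ and $j\neq d-1$. So $I_{d-2}$ is a polynomial times the product in (4.3).

The sum of the corresponding numbers $\frac j{2d}$ is $(d-1)(d-2)/d=\theta kl$. By lemma 4.4 (2), the polynomial is the constant $C_{d-2}$. ∎
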